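# Warped bases for conditional density estimation from many small samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $K$ independent samples of size $n$. In sample $s$, the conditional density of the response is $h(F_s(x),y)$, where $F_s$ is the unknown distribution function of the predictor and the warped density $h$ is common to all samples. We study the quadratic risk over anisotropic Sobolev balls of bounded densities, with smoothness $\alpha_1$ in the warped variable and harmonic mean smoothness $\bar\alpha$. If $\alpha_1>1$, we prove that the minimax risk has order
$$(nK)^{-\bar\alpha/(\bar\alpha+1)}+\{n\log(e+K/K_*)\}^{-\alpha_1}+n^{-2\alpha_1}$$
for all $n$ and $K$, where $K_*$ is an explicit power of $n$. If $\alpha_1\le1$, the same holds outside a transition range of $K$, in which our bounds differ by a logarithmic factor. A Legendre projection estimator, selected by a Goldenshluger–Lepski rule, attains this rate adaptively. The last term reflects an exact failure of identifiability. In contrast, samples of size four identify every $h$ that satisfies a completeness condition.

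Keywords: Adaptive estimator. Concomitants. Conditional density. Incidental parameters. Warped bases.

AMS Subject Classification: 62G05; 62G07; 62G30.

## 1. Introduction

**1.1. Motivation.** The warped-bases method of Chagny [2013] writes the conditional density of a response $Y$ given a real predictor $X$ as $\pi(x,y)=h(F_X(x),y)$. In that work, $h$ is an auxiliary function. But it has a property that $\pi$ lacks: it does not change when the predictor is recorded on another increasing scale. It is therefore what several laboratories have in common when each measures the same marker with its own uncalibrated instrument. Can $h$ be learned by pooling many small samples of this kind?

We observe $K$ independent samples $(X_{s,i},Y_{s,i})_{i\le n}$, $s=1,\dots,K$, each made of i.i.d. pairs in $\mathbb R\times[0;1]$. The $X_{s,i}$ have an arbitrary unknown continuous c.d.f. $F_s$, called the design. The conditional density of $Y_{s,i}$ is
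$$\pi_s(x,y)=h(F_s(x),y).$$
We estimate $h$ in the norm $\|\cdot\|$ of $L^2([0;1]^2)$. This loss equals the design-weighted loss of Chagny [2013] in any further population whose design is known.

If the $F_s$ were known, we would have $M=nK$ i.i.d. observations of density $h$. Here each $F_s$ is seen through only $n$ points, however large $K$ is. The designs are incidental parameters in the sense of Neyman and Scott [1948].

**1.2. State of the art.** Adaptive conditional density estimation from one sample is well understood [Efromovich, 2007, Brunel et al., 2007, Bertin et al., 2016]. Warping has been developed for wavelets [Kerkyacharian and Picard, 2004, Kulik and Raimondo, 2009], for model selection [Chagny, 2013] and for kernels [Chagny et al., 2019]. These works involve a single design, which is known or consistently estimated. We know of no minimax result for a growing number of designs.

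The closest rates concern binomial mixtures. From $K$ binomial counts with $n$ trials each, the mixing law is estimated in Wasserstein distance at rate $1/n$ when $n=O(\log K)$, and at rate $(n\log K)^{-1/2}$ in a range of larger $n$ [Tian et al., 2017, Vinayak et al., 2019]. We meet the same two resolutions, and our upper bound also inverts a Bernstein-type operator. However, a mixture is linear in its parameter, so that moment matching gives lower bounds. The law of one of our samples is a polynomial of degree $n$ in $h$. Nonlinear statistics might then recover what averaging erases, as in multi-reference alignment [Bandeira et al., 2017]. Ruling this out in the worst case is the main difficulty.

The law of the responses, sorted by their predictors, is proportional to the level-$n$ signature of the path $u\mapsto\int_0^u h(v,\cdot)dv$. For a finite response, it lists the subword densities of a word limit [Hàn et al., 2021]. Our lower bounds are thus related to that of Rivkin et al. [2024], who show that exponentially many traces may be needed to recover a string of probabilities through a deletion channel. Pfeffer et al. [2019] identify paths from third-order signatures within finite-dimensional dictionaries, and describe a symplectic ambiguity at order two. Theorem 3(c) and (d) below are infinite-dimensional counterparts.

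**1.3. Generality about the estimation method.** Replacing $F_s$ by ranks blurs $h$ in its first variable. The blurring operator is diagonal in the Legendre basis, with eigenvalues that decay like $e^{-j^2/n}$ and vanish for $j\ge n$. We invert it on a finite-dimensional model, which is then selected from the data.

Two constructions show that no procedure does substantially better. A contour shift proves that the phase of an oscillation of frequency $k$, with $\sqrt n\lesssim k\lesssim n$, has an effect of size $e^{-ck^2/n}$ on the law of a whole sample. A non-resonance argument gives two opposite oscillations of frequency $O(n)$ for which the sorted responses have exactly the same law.

**1.4. Organisation of the paper.** Section 2 defines the estimator. Section 3 states the risk bounds and the identification results, and Section 4 proves them. The study is purely theoretical.

## 2. Estimation strategy

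**2.1. Approximation spaces.** Let $\mathcal D$ be the set of nonnegative $h\in L^2([0;1]^2)$ such that $\int h(u,y)dy=1$ for almost every $u$. Let $(Q_j)_{j\ge0}$ be the orthonormal Legendre polynomials on $[0;1]$, which satisfy $|Q_j|\le\sqrt{2j+1}$. Let $\varphi_1=1$, $\varphi_{2l}=\sqrt2\cos(2\pi l\,\cdot)$ and $\varphi_{2l+1}=\sqrt2\sin(2\pi l\,\cdot)$. We set
$$\rho_l(u)=\int h(u,y)\varphi_l(y)dy,\qquad a_{jl}=\langle\rho_l,Q_j\rangle .$$

For $m=(D_1,D_2)$, let $h_m$ be the projection of $h$ on the span of the $Q_j\otimes\varphi_l$ with $j<D_1$ and $l\le D_2$. The collection $\mathcal M$ consists of the pairs of powers of two such that
$$D_1\le\max\Big\{1,\tfrac13\sqrt{n\min(n,\log(eK))}\Big\},\qquad D_1D_2\le M.$$
It is stable under the coordinatewise minimum $m\wedge m'$.

**2.2. Estimation on a fixed model.** The variables $U_{s,i}=F_s(X_{s,i})$ are uniform. Let $U_{s,(r)}$ be their order statistics in sample $s$. Let $Y_{s,[r]}$ be the *concomitants*, that is, the responses sorted by increasing predictor. Given the $U_{s,(r)}$, the concomitants are independent with densities $h(U_{s,(r)},\cdot)$. Their law $P_h$ in one sample does not depend on the design, and has density
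$$p_h(y)=n!\int_{u_1<\dots<u_n}\prod_{r=1}^n h(u_r,y_r)\,du. \tag{1}$$

Let $B_r(u)=n\binom{n-1}{r-1}u^{r-1}(1-u)^{n-r}$ be the density of $U_{s,(r)}$, and define
$$b_j(r)=\langle Q_j,B_r\rangle,\qquad \mu_j=\prod_{i=1}^j\frac{n-i}{n+i}.$$
For $j<n$, we set
$$\hat a_{jl}=\frac1{\mu_jM}\sum_{s=1}^K\sum_{r=1}^n b_j(r)\varphi_l(Y_{s,[r]}),\qquad \hat h_m=\sum_{j<D_1}\sum_{l\le D_2}\hat a_{jl}\,Q_j\otimes\varphi_l .$$
These coefficients are unbiased. Up to normalisation, they are averages of the sample L-comoments of Serfling and Xiao [2007].

**2.3. Model selection.** We use the rule of Goldenshluger and Lepski [2011], in the form given by Chagny [2013], with an exponentially inflated penalty:
$$V(m)=36\,e^{8D_1^2/n}\,\frac{D_1D_2}{M},\qquad A(m)=\max_{m'\in\mathcal M}\big(\|\hat h_{m'}-\hat h_{m\wedge m'}\|^2-V(m')\big)_+ .$$
The final estimator is $\tilde h=\hat h_{\hat m}$, where $\hat m$ minimises $A+V$ over $\mathcal M$.

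## 3. Main results

**3.1. Anisotropic Sobolev spaces.** For $\alpha=(\alpha_1,\alpha_2)\in(0;\infty)^2$ and $L>0$, let $\mathcal W=\mathcal W(\alpha,L)$ be the set of $h\in\mathcal D$ such that
$$\|h\|_\infty\le1+L,\qquad \sum_{l\ge2}\Big(\|\rho_l\|_{H^{\alpha_1}(0;1)}^2+l^{2\alpha_2}\|\rho_l\|^2\Big)\le L^2 .$$
No periodicity in $u$ is required. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $(\alpha,L)$.

For every real $\alpha_1>0$, the $L^2$ error of the Legendre projection of $g$ on degrees less than $D$ is at most $CD^{-\alpha_1}\|g\|_{H^{\alpha_1}}$ [Canuto and Quarteroni, 1982]. Hence, on $\mathcal W$,
$$\|h-h_m\|^2\le C(D_1^{-2\alpha_1}+D_2^{-2\alpha_2}),\qquad \sum_{j\ge D_1}\sum_l a_{jl}^2\le CD_1^{-2\alpha_1}. \tag{2}$$

With $2/\bar\alpha=1/\alpha_1+1/\alpha_2$, define
$$\beta=\frac{\bar\alpha}{\bar\alpha+1},\qquad \gamma=\frac{\alpha_1}{\beta}=\alpha_1+\frac12+\frac{\alpha_1}{2\alpha_2},\qquad K_*=\max(1,n^{\gamma-1}),$$
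$$\Psi(n,K)=(nK)^{-\beta}+\{n\log(e+K/K_*)\}^{-\alpha_1}+n^{-2\alpha_1}.$$

**3.2. Nonasymptotic risk bound and consequence.** Set $\omega_n(h)=\sum_{j,l}(1-\mu_j)a_{jl}^2$. We write $\|\partial_1h\|=\infty$ when $h$ has no square-integrable weak derivative in $u$.

**Theorem 1.** *Let $h\in\mathcal D$ be bounded. For all $n,K\ge1$ and all designs,*
$$\mathbb E\|\tilde h-h\|^2\le15\min_{m\in\mathcal M}\big\{\|h-h_m\|^2+V(m)\big\}+\frac{C_1}{M}+C_2\min\Big\{\frac{\omega_n(h)}{\sqrt K},\frac{\|\partial_1h\|^4}{M}\Big\},$$
*where $C_1$ depends only on $\|h\|_\infty$ and $C_2$ is numerical.*

**Corollary 1.** *For all $n,K\ge1$ and all designs, $\sup_{h\in\mathcal W}\mathbb E\|\tilde h-h\|^2\le C\,\Psi(n,K)$.*

**3.3. Minimax rate.** Let
$$\mathcal R(n,K)=\inf_{\hat h}\ \sup_{h\in\mathcal W}\ \sup_{F_1,\dots,F_K}\mathbb E\|\hat h-h\|^2,$$
where $\hat h$ may use all the data, and not only the ranks.

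**Theorem 2.** *For all $n,K\ge1$,*
$$\mathcal R(n,K)\ge c\big\{(nK)^{-\beta}+(n\log(eK))^{-\alpha_1}+n^{-2\alpha_1}\big\}. \tag{3}$$
*Moreover, $\mathcal R(n,K)\asymp\Psi(n,K)$ in each of the following cases:*

1. *$\alpha_1>1$, for all $n$ and $K$;*
2. *$\alpha_1\le1$, and either $K\le K_*$ or $K\ge K_*^{1+\delta}$ for a fixed $\delta>0$, on which the constants may depend.*

For example, take $\alpha_1=\alpha_2=2$. Up to $K=n^2$ samples, the risk has order $(nK)^{-2/3}$, as if the designs were known. Beyond that point, it decreases only like $\{n\log(e+K/n^2)\}^{-2}$. It stops at $n^{-4}$, which takes exponentially many samples to reach.

**Remark 1.**

- When $\alpha_1\le1$ and $K_*<K<K_*^{1+\delta}$, our bounds differ by a factor at most $C(\log(en))^{\alpha_1}$. We do not determine the exact order there. This range is empty if $\gamma\le1$.
- When $\log(eK)\le n$, the middle term of (3) is already a lower bound if all the designs are unknown translates of one known logistic law. The proofs of the last term, and of the refinement by $K_*$, use very irregular designs.

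Chagny [2013] introduces a second sample of predictors to simplify the proofs. In our model, such a sample can change the rate.

**Corollary 2.** *Suppose that each sample contains $N\ge n$ predictors, of which only the first $n$ have a response. The minimax risk over $\mathcal W$ is at least*
$$c\{M^{-\beta}+(N\log(eK))^{-\alpha_1}+N^{-2\alpha_1}\},$$
*and it is at most $CM^{-\beta}$ if $N\ge M^{1/\gamma}$.*

Thus $(nK)^{1/\gamma}$ predictors per sample restore the known-design rate, and this number is necessary up to a factor of order $\log(eK)$.

**3.4. Identification.** We call $h\in\mathcal D$ *complete* if the only $g\in L^2([0;1])$ with $\int g(u)h(u,\cdot)du=0$ is $g=0$. An example is any exponential family $h(u,y)\propto\exp(\vartheta(u)t(y))$, with $\vartheta$ continuous and strictly monotone, and $t$ continuous and nonconstant.

**Theorem 3.**

(a) *For every $n\ge1$, the supremum of $\|h-h'\|$ over pairs in $\mathcal W$ with $P_h=P_{h'}$ lies between $cn^{-\alpha_1}$ and $Cn^{-\alpha_1}$.*

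(b) *If $n\ge4$ and $h$ is complete, then $P_{h'}=P_h$ implies $h'=h$ for every $h'\in\mathcal D$.*

(c) *If $n=3$, the same implication holds when both $h$ and $h'$ are complete.*

(d) *If $n=2$, then for every complete $h$ bounded away from $0$ and $\infty$, there is a complete $h'\neq h$ with $P_{h'}=P_h$.*

**Remark 2.** Fix $n\ge4$, and choose an element of $\mathcal W$ whose law (1) is closest, in Kolmogorov distance, to the empirical law of the $K$ concomitant vectors. The set $\mathcal W$ is compact by (2), and $h\mapsto P_h$ is continuous in total variation. By (b) and the Glivenko–Cantelli theorem, this estimator is consistent as $K\to\infty$ at every complete $h\in\mathcal W$. Yet the minimax risk stays above $cn^{-2\alpha_1}$.

## 4. Proofs

**4.1. Preliminary results.** Let $\mathcal Bg=n^{-1}\sum_r\langle g,B_r\rangle B_r$ be the Bernstein–Durrmeyer operator. Its spectrum is classical [Derriennic, 1981], and we recall the argument.

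**Lemma 1.** *We have $\mathcal BQ_j=\mu_jQ_j$. Consequently,*
$$\frac1n\sum_rb_j(r)b_{j'}(r)=\mu_j\mathbf 1_{j=j'},\qquad \mathbb E\hat a_{jl}=a_{jl}\quad(j<n).$$
*Moreover, $\mu_j\le e^{-j^2/n}$ and $1-\mu_j\le j(j+1)/n$ for all $j$, and $\mu_j\ge e^{-2(j+1)^2/n}$ for $j\le n/2$. On $\mathcal W$, $\omega_n(h)\le Cn^{-\min(\alpha_1,1)}$.*

**Proof.** If $R-1$ is binomial with parameters $(n-1,u)$, the image of $u^j$ under $\mathcal B$ is
$$\frac{\mathbb E[R(R+1)\cdots(R+j-1)]}{(n+1)\cdots(n+j)}=\mu_ju^j+\text{terms of lower degree}.$$
Since $\mathcal B$ is self-adjoint, it is diagonal in the basis $(Q_j)$. The left-hand sides of the two identities are $\langle\mathcal BQ_j,Q_{j'}\rangle$ and $\langle\mathcal BQ_j,\rho_l\rangle/\mu_j$.

The bounds on $\mu_j$ follow from $1-2x\le\frac{1-x}{1+x}\le e^{-2x}$ on $[0;1]$, and from $\frac{1-x}{1+x}\ge e^{-3x}$ on $[0;1/2]$.

If $\alpha_1\ge1$, then $\sum j(j+1)a_{jl}^2\le\iint u(1-u)|\partial_1h|^2\le C$, so $\omega_n(h)\le C/n$. If $\alpha_1<1$, (2) shows that the indices $D\le j<2D$ contribute at most $C\min(1,D^2/n)D^{-2\alpha_1}$ to $\omega_n(h)$. We sum over dyadic $D$. $\square$

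**Lemma 2.** *Let $Z_1,\dots,Z_M$ be independent centred Euclidean vectors with empirical mean $S$. Assume that $\|Z_i\|\le b$, that $\mathbb E\|S\|\le H$, and that $M^{-1}\sum_i\mathbb E\langle t,Z_i\rangle^2\le v$ for every unit vector $t$. Then, with a numerical constant $C$,*
$$\mathbb E(\|S\|^2-4H^2)_+\le C\Big\{\frac vMe^{-MH^2/(4v)}+\frac{b^2}{M^2}e^{-MH/(28b)}\Big\}.$$

**Proof.** Theorem 1.1 of Klein and Rio [2005] gives
$$\mathbb P(\|S\|\ge H+x)\le\exp\{-Mx^2/(2v+4bH+3bx)\}.$$
For $x\ge H$, this is at most $e^{-Mx^2/(4v)}+e^{-Mx/(14b)}$. Multiply by $2(H+x)\le4x$ and integrate over $x\ge H$. $\square$

**4.2. Proof of Theorem 1.** Let $Z=\max_{m\in\mathcal M}(2\|\hat h_m-h_m\|^2-V(m))_+$. The coefficients of $\hat h_{m'}-\hat h_{m\wedge m'}$ are the $\hat a_{jl}$ that belong to model $m'$ but not to model $m$. Therefore $A(m)\le2\|h-h_m\|^2+Z$.

Inserting $\hat h_{m\wedge\hat m}$ and $\hat h_m$, and using the definition of $\hat m$, we get for every $m$
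$$\|\tilde h-h\|^2\le6(A(m)+V(m))+3\|\hat h_m-h\|^2\le15\big(\|h-h_m\|^2+V(m)\big)+8Z .$$
It remains to bound $\mathbb EZ$.

*Splitting the noise.* Write $\mu_j(\hat a_{jl}-a_{jl})=\xi_{jl}+\eta_{jl}$, where
$$\xi_{jl}=\frac1M\sum_{s,r}b_j(r)\{\varphi_l(Y_{s,[r]})-\rho_l(U_{s,(r)})\}.$$
To control $\eta$, define the i.i.d. centred elements
$$\zeta_s=\big(h(U_{s,(r)},\cdot)-\mathbb Eh(U_{s,(r)},\cdot)\big)_{r\le n}$$
of the Hilbert space with squared norm $n^{-1}\sum_r\|\cdot\|^2_{L^2}$. Let $W=\|K^{-1}\sum_s\zeta_s\|^2$. The $\eta_{jl}$ are the scalar products of $K^{-1}\sum_s\zeta_s$ with the $b_j\otimes\varphi_l$, which are orthogonal and have norm at most one. Thus
$$\sum_{j,l}\eta_{jl}^2\le W,\qquad \mathbb EW=\frac1K\Big(\|h\|^2-\sum_l\langle\mathcal B\rho_l,\rho_l\rangle\Big)=\frac{\omega_n(h)}K. \tag{4}$$

Put $\Theta_m=e^{4D_1^2/n}$, and let $\xi_m$ be the vector of the $\xi_{jl}$ in model $m$. Lemma 1 gives $\|\hat h_m-h_m\|^2\le2\Theta_m(\|\xi_m\|^2+W)$. Hence
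$$Z\le\sum_m4\Theta_m\Big(\|\xi_m\|^2-\frac{8\Theta_mD_1D_2}M\Big)_++4\max_m\Big(\Theta_mW-\frac{\Theta_m^2}M\Big)_+ . \tag{5}$$

*First term of (5).* Given the $U_{s,(r)}$, the vector $\xi_m$ is a mean of $M$ independent centred vectors. By Lemma 1, its conditional second moment is at most $2D_1D_2/M$. For a unit vector $t$, the average conditional variance in direction $t$ is at most
$$\|h\|_\infty\frac1n\sum_r\sum_l\Big(\sum_jt_{jl}b_j(r)\Big)^2\le\|h\|_\infty.$$
Lemma 2 therefore applies with $v=\|h\|_\infty$, $b^2=8D_1^2D_2$ and $H^2=2\Theta_mD_1D_2/M$. Since $D_1\le\sqrt M$ and $D_1D_2\le M$, the summand of index $m$ has expectation at most
$$C\Theta_m\Big\{\frac vMe^{-\Theta_mD_1D_2/(2v)}+e^{-\sqrt{\Theta_m}M^{1/4}/56}\Big\}\le C\Big\{\frac{v^2}Me^{-D_1D_2/(4v)}+e^{-M^{1/4}/112}\Big\}.$$
There are at most $(1+\log_2M)^2$ dyadic pairs, and the sum is at most $C_1/M$.

*Second term of (5).* On $\mathcal M$ we have $\Theta_m\le e^4\sqrt K$. Maximising also over all real values of $\Theta_m$, we bound this term by $\min(4e^4\sqrt K\,W,\;MW^2)$. In view of (4), it is enough to prove $\mathbb EW^2\le C\|\partial_1h\|^4/M^2$.

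Let $\Delta=\max_r|U_{1,(r)}-r/n|$. By the Cauchy–Schwarz inequality,
$$\frac1n\sum_r\|h(U_{1,(r)},\cdot)-h(r/n,\cdot)\|^2\le\frac\Delta n\sum_r\int_{|u-r/n|\le\Delta}\|\partial_1h(u,\cdot)\|^2du\le\Delta\Big(2\Delta+\frac1n\Big)\|\partial_1h\|^2 .$$
The inequality $\mathbb P(\Delta>x)\le Ce^{-2nx^2}$ of Dvoretzky et al. [1956] gives $\mathbb E\Delta^4\le C/n^2$. Centring multiplies a fourth moment by at most 16, so $\mathbb E\|\zeta_1\|^4\le C\|\partial_1h\|^4/n^2$. Finally, expanding the fourth power gives $\mathbb EW^2\le3K^{-2}\mathbb E\|\zeta_1\|^4$. $\square$

**4.3. Proof of Corollary 1.** If $\alpha_1\ge1$, the remainder in Theorem 1 is at most $C/M$. If $\alpha_1<1$, it is at most $C/M+Cn^{-\alpha_1}K^{-1/2}$. Both are at most $C\Psi(n,K)$.

Set
$$x=\min\Big\{M^{1/(2\gamma)},\ \tfrac15\sqrt{n\min(n,\log(e+K/K_*))}\Big\},$$
so that $x^{-2\alpha_1}\le C\Psi(n,K)$. If $x<1$, the model $m=(1,1)$ suffices. Otherwise, let $D_1$ and $D_2$ be the largest powers of two not exceeding $x$ and $x^{\alpha_1/\alpha_2}$. Then $D_1D_2\le x^{2\gamma-2\alpha_1}\le M$ and $m\in\mathcal M$. By (2), the squared bias is at most $Cx^{-2\alpha_1}$.

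With $t=x^2/n$, we have
$$V(m)\le36\,x^{-2\alpha_1}\,e^{8t}x^{2\gamma}/M .$$
If $t\le1$, the factor $e^{8t}x^{2\gamma}/M$ is at most $e^8$. If $t>1$, put $T=M/n^\gamma$. Then $T\ge t^\gamma>1$ and $T\ge K/K_*$, so that $t\le\log(e+T)/25$. The same factor equals $e^{8t}t^\gamma/T\le Ce^{9t}/T\le C$. $\square$

**4.4. Tools for the lower bounds.** Let $q=\lceil\alpha_1\rceil$. We use the interpolation inequality $\|g\|_{H^{\alpha_1}}\le C\|g\|^{1-\alpha_1/q}\|g\|_{H^q}^{\alpha_1/q}$. It shows that, for $k\ge1$ and a small enough constant $\varepsilon$,
$$\|g^{(i)}\|_\infty\le Ck^i\ \ (0\le i\le q)\quad\Longrightarrow\quad1\pm\varepsilon k^{-\alpha_1}g\otimes\varphi_2\in\mathcal W. \tag{6}$$

*4.4.1. Reduction to the concomitants.* The use of Ramsey's theorem to obtain order invariance goes back at least to Moran et al. [1985].

**Lemma 3.** *Let $\mathcal H\subset\mathcal D$ be finite and $\delta>0$. Suppose that every randomised estimator based on the concomitants satisfies $\max_{h\in\mathcal H}\mathbb P_h(\|\hat h-h\|\ge\delta)\ge p$. Then every estimator based on the full data satisfies*
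$$\sup_{F_1,\dots,F_K}\max_{h\in\mathcal H}\mathbb P_{h,F}(\|\hat h-h\|\ge\delta)\ge p.$$

**Proof.** Fix $\hat h$, an integer $J\ge n$, and disjoint nondegenerate intervals $I_1<I_2<\cdots$ in $[0;1]$.

Given integers $\nu=(\nu_1<\dots<\nu_M)$ and $b\in\{1,\dots,J\}^M$, we build artificial data. For $i=(s-1)n+r$, draw the $r$-th pair of sample $s$ uniformly on $I_{\nu_i}\times[(b_i-1)/J;b_i/J]$, independently of the others. Then shuffle each sample at random. Let $f_h(\nu,b)$ be the probability that $\|\hat h-h\|\ge\delta$ on these data.

Colour $\nu$ by the finite array $(\lfloor Jf_h(\nu,b)\rfloor)_{h,b}$. By Ramsey's theorem, there are $KJ$ integers whose $M$-element subsets all have the same colour. Let $\nu^0$ be one such subset. Split the $KJ$ integers into $K$ consecutive groups of size $J$. Let $F_s$ spread mass $1/J$ uniformly on each interval indexed by group $s$.

Let $h^J$ be obtained by averaging $h$ on the squares of the $J\times J$ grid. Under $(h^J,F)$, two predictors of a sample fall in the same interval with probability at most $Kn^2/J$. Outside this event, given the occupied intervals $\nu$ and the cells $b$ of the concomitants, the data are distributed as the artificial data. Therefore
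$$\mathbb P_{h^J,F}(\|\hat h-h\|\ge\delta)\ge\mathbb E_{h^J}f_h(\nu^0,b)-(1+Kn^2)/J .$$
Replacing $h^J$ by $h$ on both sides costs at most $2M\|h-h^J\|_1$. The quantity $\mathbb E_hf_h(\nu^0,b)$ is the error probability of one randomised estimator based on the concomitants, so its maximum over $\mathcal H$ is at least $p$. Let $J\to\infty$. $\square$

*4.4.2. Two densities with the same concomitants.* The next argument is related to the use of non-resonant sinusoids in nonholonomic control [Murray and Sastry, 1993].

**Lemma 4.** *Let $d\ge2$ be even and let $k>dn$ be an integer. For $u=(1-\cos\theta)/2$ with $\theta\in[0;\pi]$, set $G(u)=\sin^d\theta\,\sin k\theta$. For all real $\lambda_1,\dots,\lambda_n$,*
$$\int_{u_1<\dots<u_n}\prod_r\big(1+\lambda_rG'(u_r)\big)du=\int_{u_1<\dots<u_n}\prod_r\big(1-\lambda_rG'(u_r)\big)du .$$

**Proof.** Let $\mathcal E_\nu$ be the space of real trigonometric polynomials in $(\theta,\phi)$ that have degree at most $\nu$ in $\theta$ and are even under $(\theta,\phi)\mapsto(-\theta,-\phi)$. Put
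$$\partial=\partial_\theta+k\partial_\phi,\qquad x_r=\frac{1-\cos\theta}2+\lambda_r\sin^d\theta\cos\phi\in\mathcal E_d .$$

Starting from $P_0=1$, we construct $P_r\in\mathcal E_{dr}$, for $r\le n$, such that $\partial P_r=P_{r-1}\,\partial x_r$ and $P_r(0,-\pi/2)=0$. The right-hand side of this equation is odd and has degree at most $dr<k$ in $\theta$. It is thus a combination of functions $\sin(a\theta+b\phi)$, with integers $(a,b)\ne(0,0)$ and $|a|<k$. For such pairs $a+kb\ne0$, so each of these functions is the image under $\partial$ of $-\cos(a\theta+b\phi)/(a+kb)$. Adding a constant gives the normalisation.

Now restrict to the line $\phi=k\theta-\pi/2$. The functions $I_r(\theta)=P_r(\theta,k\theta-\pi/2)$ satisfy $I_r(0)=0$ and $dI_r=I_{r-1}dx_r$. Along this line, $x_r=u+\lambda_rG(u)$ for $\theta\in[0;\pi]$, and $x_r=u-\lambda_rG(u)$ for $\theta\in[-\pi;0]$. The two integrals of the lemma are therefore $I_n(\pi)$ and $I_n(-\pi)$. They are equal because $I_n$ is $2\pi$-periodic. $\square$

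*4.4.3. The phase of an oscillation is exponentially hidden.* Let $\sigma(z)=(1+\tanh z)/2$, $f=\sigma'$ and $w(z)=\cosh^{-2q}z$. For $k\ge1$ and $|a|\le1/3$, define $h_\phi\in\mathcal D$ by
$$h_\phi(\sigma(z),y)=1+a\,w(z)\cos(kz+\phi)\,\varphi_2(y).$$
Draw $t$ from the density $\varpi$ of $\mathcal N(0,1/n)$. Then draw a sample of size $n$ with warped density $h_\phi$ and design $\sigma(\cdot+t)$. Let $\bar p_\phi$ be the marginal density of this whole sample, predictors included.

**Lemma 5.** *There is a constant $C_0>0$, depending only on $q$, such that for $0<\tau\le1$ and $k\tau\ge1$,*
$$\|\bar p_0-\bar p_\pi\|_1\le5\exp(C_0n\tau^2-k\tau).$$

**Proof.** Fix the data $(x_i,y_i)_{i\le n}$ and put $\lambda_i=a\varphi_2(y_i)\in[-1/2;1/2]$. For $|\operatorname{Im}z|<\pi/2$, define
$$\Phi(z,\phi)=\int\varpi(t+z)\prod_{i=1}^nf(x_i+t+z)\Big\{1+\lambda_iw(x_i+t+z)\cos\big(k(x_i+t)+\phi\big)\Big\}dt .$$
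Note that $z$ does not enter the cosine. This function is holomorphic in $z$ and is a trigonometric polynomial in $\phi$.

For real $z$, a change of variable gives $\Phi(z,\phi)=\bar p_{\phi-kz}$. Write $\bar p_\phi=\sum_\ell\Gamma_\ell e^{\mathrm i\ell\phi}$. By analytic continuation, the $\ell$-th Fourier coefficient of $\Phi(z,\cdot)$ is $e^{-\mathrm i\ell kz}\Gamma_\ell$ throughout the strip.

We now take $z=\pm\mathrm i\tau$. For real $t$ and $x$,
$$|\varpi(t\pm\mathrm i\tau)|=\varpi(t)e^{n\tau^2/2},\qquad|f(x\pm\mathrm i\tau)|\le f(x)/\cos^2\tau,$$
the second bound coming from $|\cosh(x+\mathrm i\tau)|^2=\cosh^2x-\sin^2\tau$. Also $w(x\pm\mathrm i\tau)=w(x)\pm\mathrm i\tau w'(x)+O(\tau^2)$, uniformly in $x$, and $w'$ is bounded. The first-order term is purely imaginary. Hence, for real $|\lambda|\le1/2$,
$$|1+\lambda w(x\pm\mathrm i\tau)|\le(1+\lambda w(x))(1+C\tau^2).$$

Multiplying these bounds gives $|\Phi(\pm\mathrm i\tau,\phi)|\le e^{C_0n\tau^2}\bar p_\phi$. Choosing the sign of $z$ according to that of $\ell$, we obtain
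$$|\Gamma_\ell|\le e^{C_0n\tau^2-|\ell|k\tau}\,\Gamma_0 .$$
As a function of the data, $\Gamma_0$ is a probability density. Since $\bar p_0-\bar p_\pi=2\sum_{\ell\text{ odd}}\Gamma_\ell$, the $L^1$ distance is at most $4e^{C_0n\tau^2-k\tau}/(1-e^{-2k\tau})$. $\square$

**4.5. Proof of Theorem 2.**

*Step 1: the term $n^{-2\alpha_1}$.* In Lemma 4, take $d=2q+2$ and $k=dn+1$, and put $g=G'/k$. The operator $d/du=(2/\sin\theta)\,d/d\theta$ lowers the power of $\sin\theta$ by at most two, and produces at most one factor $k$. Thus $\|g^{(i)}\|_\infty\le Ck^i$ for $i\le q$.

Moreover, $g=2\sin^{d-1}\theta\cos k\theta+O(1/k)$. So $\|g\|$ is positive for each $k$ and has a positive limit, whence $\|g\|\ge c$.

By (6), the functions $h_\pm=1\pm\varepsilon k^{-\alpha_1}g\otimes\varphi_2$ belong to $\mathcal W$. By (1) and Lemma 4,
$$P_{h_+}=P_{h_-},\qquad\|h_+-h_-\|\ge cn^{-\alpha_1}. \tag{7}$$
Lemma 3, with $p=1/2$, gives $\mathcal R\ge cn^{-2\alpha_1}$.

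*Step 2: the term $(n\log(eK))^{-\alpha_1}$.* By Step 1, we may assume that $\log(eK)\le n$. In Lemma 5, take
$$\tau=\sqrt{\log(eK)/n},\qquad k=(C_0+4)\sqrt{n\log(eK)},\qquad a=\varepsilon k^{-\alpha_1}.$$
Let $g(\sigma(z))=w(z)\cos kz$. Since $d/du=2\cosh^2z\,d/dz$, this function satisfies the hypothesis of (6), and $\|g\|\ge c$ as in Step 1. Hence $h_0$ and $h_\pi$ belong to $\mathcal W$, at distance at least $ck^{-\alpha_1}$.

Give the $K$ samples independent translations of law $\varpi$. The total variation distance between the two resulting laws of all the data is at most $\frac52K(eK)^{-4}<\frac12$. Le Cam's two-point bound gives $\mathcal R\ge ck^{-2\alpha_1}$.

*A hypercube for Steps 3 and 4.* Let $k\ge8$ be an integer and $D=\lceil k^{\alpha_1/\alpha_2}\rceil$. Fix $\psi\in C_c^\infty(0;1)$ with mean zero and unit norm, and put $\psi_l(y)=\sqrt D\,\psi(Dy-l+1)$ for $l\le D$. Suppose that $e_1,\dots,e_k$ are orthogonal functions such that
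$$c\le\|e_j\|\le1,\qquad\|e\|_{H^q}\le Ck^q\|e\|\ \text{ on their span},\qquad\sum_j|e_j|\le Ck^{\alpha_1+1/2}. \tag{8}$$
For $\theta\in\{0,1\}^{k\times D}$, define
$$g_\theta=\varepsilon k^{-\alpha_1}(kD)^{-1/2}\sum_{j,l}\theta_{jl}\,e_j\otimes\psi_l .$$
Then $\|g_\theta\|^2\le\varepsilon^2k^{-2\alpha_1}$ and $\|g_\theta\|_\infty\le C\varepsilon$. By interpolation in each variable, the Sobolev sum defining $\mathcal W$ is at most $C(k^{2\alpha_1}+D^{2\alpha_2})\|g_\theta\|^2\le C\varepsilon^2$. So $1+g_\theta\in\mathcal W$ for small $\varepsilon$.

The Varshamov–Gilbert lemma provides $\theta=0$ and at least $2^{kD/8}$ other vertices, with mutual distances $\|g_\theta-g_{\theta'}\|\ge c\varepsilon k^{-\alpha_1}$. Suppose that the Kullback divergence of the observations under each vertex, relative to $\theta=0$, is at most $c_0kD$, where $c_0=(\log2)/128$. Theorem 2.5 of Tsybakov [2009] then shows that every estimator errs by at least $c\varepsilon k^{-\alpha_1}$ with probability at least $1/4$, at some vertex.

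*Step 3: the term $M^{-\beta}$.* This is the classical argument. Take known uniform designs, $k=8\lceil M^{1/(2\gamma)}\rceil$ and $e_j(u)=\sqrt k\,\psi(ku-j+1)$. Condition (8) holds. The divergence is at most
$$M\|g_\theta\|^2\le\varepsilon^2k^{2\gamma-2\alpha_1}\le\varepsilon^2kD.$$
For small $\varepsilon$, we get $\mathcal R\ge ck^{-2\alpha_1}\ge cM^{-\beta}$. This completes the proof of (3).

*Step 4: comparison with $\Psi$.* If $\gamma>1$ and $K\le K_*$, then $n^{-\alpha_1}=(nK_*)^{-\beta}\le M^{-\beta}$. If $K\ge K_*^{1+\delta}$, then $\log(e+K/K_*)\ge c_\delta\log(eK)$; this covers every $K$ when $\gamma\le1$. In these cases, (3) matches Corollary 1.

Now let $\alpha_1>1$ and $T=K/K_*\ge1$. If $T>n^{\alpha_1-1}$, then $\log K\le C\log T$, and (3) again suffices. We may therefore assume that $T\le n^{\alpha_1-1}$. Take
$$k=8\Big\lceil\sqrt{n\log(e+T)}\Big\rceil,\qquad e_j(u)=\{4u(1-u)\}^q\,Q_{k+(4q+1)j}(u).$$
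Each $e_j$ is a combination of the $Q_i$ with $|i-k-(4q+1)j|\le2q$. So the $e_j$ are orthogonal to each other, and to the polynomials of degree less than $k$.

Let us check (8). The three-term recurrence gives $\int4u(1-u)Q_i^2\ge1/3$, so Jensen's inequality yields $3^{-q}\le\|e_j\|\le1$. Also $\sum_j|e_j|\le Ck^{3/2}$, which suffices since $\alpha_1>1$. The derivatives $Q_i^{(\nu)}$ are orthogonal for the weight $\{u(1-u)\}^\nu$, with squared norms $(i+\nu)!/(i-\nu)!$. For a polynomial $P$ of degree at most $Ck$, it follows that
$$\|\{u(1-u)\}^{\nu/2}P^{(\nu)}\|\le Ck^\nu\|P\|,\qquad\nu\le q.$$
Leibniz's formula then gives the $H^q$ bound in (8).

We next bound the divergence of the concomitants. Write $g=g_\theta$, and let $U_{(r)}$ be uniform order statistics. By (1),
$$p_{1+g}=\sum_{I\subset\{1,\dots,n\}}G_I,\qquad G_I(y)=\mathbb E\prod_{r\in I}g(U_{(r)},y_r).$$
The $G_I$ are orthogonal in $L^2([0;1]^n)$, because $\int g(u,y)dy=0$. By Lemma 1, the singletons contribute
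$$\sum_{|I|=1}\|G_I\|^2=n\int\langle\mathcal Bg(\cdot,y),g(\cdot,y)\rangle dy\le n\mu_k\|g\|^2\le n\|g\|^2/T .$$
For $i\ge2$, Jensen's inequality and symmetry give
$$\sum_{|I|=i}\|G_I\|^2\le\mathbb E\sum_{|I|=i}\prod_{r\in I}\|g(U_{(r)},\cdot)\|^2=\binom ni\|g\|^{2i}.$$
Since $n\|g\|^2\le n^{1-\alpha_1}\le1/T\le1$, these terms sum to at most $(n\|g\|^2)^2\le n\|g\|^2/T$.

Thus $\chi^2(P_{1+g},P_1)\le2n\|g\|^2/T$. The divergence of the $K$ concomitant vectors is at most
$$2\varepsilon^2k^{-2\alpha_1}M/T=2\varepsilon^2k^{-2\alpha_1}n^\gamma\le2\varepsilon^2kD .$$
For small $\varepsilon$, the hypercube bound and Lemma 3 give $\mathcal R\ge c\{n\log(e+T)\}^{-\alpha_1}$. $\square$

**4.6. Proof of Corollary 2.** Step 3 above is unaffected by additional predictors. Steps 1 and 2 apply with $N$ in place of $n$, once the missing responses are revealed. This proves the lower bound.

For the upper bound, compute the ranks $R_i$ among all $N$ predictors, and define $b_j$ and $\mu_j$ with $N$ in place of $n$. Average $b_j(R_i)\varphi_l(Y_i)/\mu_j$ over the $M$ complete pairs, which is still unbiased for $a_{jl}$. With $x=M^{1/(2\gamma)}\le\sqrt N$, take $D_1=\lceil x/2\rceil$ and $D_2=\lceil x^{\alpha_1/\alpha_2}\rceil$. Then $\mu_j^{-2}\le e^4$ for $j<D_1$.

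Within a sample, the vectors $Z_i=(b_j(R_i)\varphi_l(Y_i))_{j,l}$, $i\le N$, are exchangeable, including those that are not observed. Let $s^2\le2D_1D_2$ be their total variance, and let $\kappa\le s^2$ be the trace of their common covariance. A mean of $i$ of them has total variance $v_i=s^2/i+(1-1/i)\kappa$. Hence $v_n\le s^2/n+v_N$.

The decomposition of Section 4.2, with $K=1$, gives $v_N\le2D_1D_2/N+\omega_N(h)$. The risk is therefore at most
$$Cx^{-2\alpha_1}+CD_1D_2/M+CN^{-\min(\alpha_1,1)}/K\le CM^{-\beta}.\qquad\square$$

**4.7. Proof of Theorem 3.** (a) The lower bound is (7). By Lemma 1, $P_h$ determines the $a_{jl}$ with $j<n$, and the upper bound follows from (2).

(b) and (c). For bounded $f$, set
$$Tf(u)=\int h(u,y)f(y)dy,\qquad Sf(u)=\int_0^uTf,$$
and define $T'$ and $S'$ from $h'$ in the same way. Completeness means that $T$ has dense range in $L^2([0;1])$. Then so has $S$, because integration is a bounded operator with dense range. Note that $T1=1$ and $S1=u$.

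For $p\le n$, the law $P_h$ determines
$$\mathbb E\Big[\prod_{i=1}^pf_i(Y_i)\,\mathbf 1\{U_1,\dots,U_{p-1}<U_p\}\Big]=\int Sf_1\cdots Sf_{p-1}\,Tf_p\,du, \tag{9}$$
since the left-hand side involves only the responses and the ranks.

Assume that $P_h=P_{h'}$. Taking $p=3$ and $f_3=1$ gives $\langle Sf_1,Sf_2\rangle=\langle S'f_1,S'f_2\rangle$. So there is a linear isometry $\mathcal J$ of $L^2([0;1])$ with $\mathcal JS=S'$. In particular $\mathcal Ju=u$. Let $\mathcal U$ be multiplication by $u$. We claim that
$$\mathcal J^*\mathcal U\mathcal J=\mathcal U. \tag{10}$$

If $n\ge4$, this is (9) with $p=4$ and $f_3=f_4=1$. If $n=3$ and $h'$ is complete, then $\mathcal J$ is unitary. The case $p=2$ gives $\mathcal J^*T'=T$, that is, $T'=\mathcal JT$. The case $p=3$ with $f_2=1$ then gives (10).

Suppose that $\mathcal Ju^i=u^i$. By (10), $\mathcal J^*u^{i+1}=u^{i+1}$. The orthogonal projection $\mathcal J\mathcal J^*$ thus preserves the norm of $u^{i+1}$, so it fixes this function. It follows that $\mathcal Ju^{i+1}=u^{i+1}$. By induction and density, $\mathcal J$ is the identity. Hence $S=S'$ and $h=h'$.

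(d) Let $\Omega(g_1,g_2)=\iint\operatorname{sign}(v-u)g_1(u)g_2(v)\,du\,dv$. For $n=2$,
$$p_h(y_1,y_2)=\int h(u,y_1)du\int h(u,y_2)du+\Omega\big(h(\cdot,y_1),h(\cdot,y_2)\big).$$
The invertible map $\Lambda g=g+\varepsilon\,\Omega(g,Q_2)Q_2$ preserves integrals and the antisymmetric form $\Omega$. It also fixes the constant function $1$, since $\Omega(1,Q_2)=\int(2v-1)Q_2(v)dv=0$.

Set $h'(\cdot,y)=\Lambda h(\cdot,y)$. For small $\varepsilon\neq0$, we have $h'\in\mathcal D$ and $p_{h'}=p_h$. The function $h'$ is complete because $T'=\Lambda T$. It differs from $h$ because the nonzero continuous functional $\Omega(\cdot,Q_2)$ cannot vanish on the dense range of $T$. $\square$
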